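\documentclass[preprint,12pt]{elsarticle}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ball}{\mathsf{B}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\KL}{\operatorname{KL}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}
\begin{frontmatter}

\title{Multilevel Sequential Monte Carlo for Arbitrary Statistics\\ under Uniformly Convergent Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Multilevel sequential Monte Carlo (MLSMC) computes a posterior expectation as accurately as $N$ exact draws would, while doing most of its work on coarse meshes. We show that this property is not special to expectations. Suppose that the coarsest distribution can be sampled, and that the log-ratio of consecutive unnormalised densities is uniformly bounded by a known multiple of $h_l^{\beta/2}$ and costs $h_l^{-\zeta}$ to evaluate. Then every square integrable, Hilbert space valued statistic of $N$ independent draws from the undiscretised distribution has an explicit multilevel counterpart with the same mean and no larger mean square error. Its solver cost is, in probability, of order $N$, $N\log^2N$ or $N^{\zeta/\beta}$, according as $\beta>\zeta$, $\beta=\zeta$ or $\beta<\zeta$. Estimators of known accuracy in any separable metric space transfer too, up to logarithmic factors. If $\beta>\zeta$ and the mutation kernels mix uniformly, the output of the unmodified MLSMC sampler suffices, outside an event of small probability. In an oracle model the three costs are optimal, uniform convergence cannot be replaced by $L^q$ convergence, and generating the draws themselves costs at least order $N^{1/2+\zeta/\beta}$. Solver cost excludes the evaluation of the statistic. That step takes polynomial time for several standard families but is exponential in general. For black-box tests and $\zeta\le\beta<2\zeta$ we determine the trade-off between the two costs up to logarithms.
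\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Let $\{\eta_l\}_{l\ge0}$ be probability measures on one state space $E$, with densities
\[
\eta_l(u)=\gamma_l(u)/Z_l ,
\]
where $\gamma_l>0$ can be evaluated and $Z_l$ is unknown. The index refers to a mesh width $h_l=2^{-l}$, and the measure of interest is the limit $\eta_\infty$. The standard example is a Bayesian inverse problem, where evaluating $\gamma_l$ means solving a partial differential equation (PDE) on a mesh of width $h_l$. Ideally one would possess a sample $X=(X_1,\dots,X_N)$ of independent draws from $\eta_\infty$.

Multilevel Monte Carlo \cite{giles,heinrich} offers a substitute for one use of this sample, the average $N^{-1}\sum_i g(X_i)$. Beskos, Jasra, Law, Tempone and Zhou \cite{bjltz} brought it to the present setting. They wrote the difference between consecutive levels in terms of the weight $G_l=\gamma_{l+1}/\gamma_l$, and estimated all the differences with one sequential Monte Carlo (SMC) sampler \cite{ddj}. If $\log G_l$ is uniformly $\cO(h_l^{\beta/2})$ and costs $h_l^{-\zeta}$, the multilevel price of a mean square error (MSE) of order $1/N$ is
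\begin{equation}\label{eq:W}
W(N)=\begin{cases}N,&\beta>\zeta,\\ N\log^2N,&\beta=\zeta,\\ N^{\zeta/\beta},&\beta<\zeta,\end{cases}
\end{equation}
and the analysis in \cite{bjltz} covers the first two cases.

An exact sample is good for much more than averages. From it one estimates quantiles, modes, marginal densities, entropies and level sets, and one carries out tests. Many of the best procedures for these tasks are discontinuous and have no linear expansion. Multilevel methods have been extended to such tasks one class at a time: normalising constants \cite{djlz}, central moments \cite{bc}, distribution functions, densities and quantiles \cite{gnr,kn}, functions of expectations and optimisers \cite{bgp,ww}, and means in Banach spaces \cite{knsv}. See \cite{jls} for a survey of the Bayesian side. Each extension has its own estimator and its own regularity conditions. This leaves a general question: \emph{does the budget $W(N)$ buy everything that can be estimated from $N$ exact draws?}

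The two obvious approaches do not answer it. One could substitute the MLSMC approximation for the empirical measure, but its atoms can be negative and much larger than $1/N$, so guarantees for exact samples do not apply to it. One could try to generate the draws, but we will see that this costs at least order $N^{1/2+\zeta/\beta}$ in the worst case. That is polynomially more than $W(N)$ whenever $\beta<2\zeta$.

Nevertheless the answer is yes, provided that the bound on $\log G_l$ is known, that $\eta_0$ can be sampled, and that cost refers to the solver. Our results are as follows.
\begin{itemize}
\item[(i)] For every square integrable statistic $S(X)$ with values in a separable Hilbert space, there is a multilevel estimator of cost $\cO(W(N))$ with the same mean and no larger MSE (Theorem \ref{thm:hilbert}). No continuity, symmetry or stability of $S$ is needed, and the solves do not depend on $S$. Thus every risk bound under squared loss for independent sampling, parametric or not, is also a multilevel complexity bound.
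\item[(ii)] If $S(X)$ has a known accuracy $\epsilon$ in an arbitrary separable metric space, then accuracy $\cO(\epsilon\log N)$ is attained at cost $\cO(W(N\log^2N))$ (Theorem \ref{thm:metric}). No dimension, covering number or Rademacher type enters.
\item[(iii)] If $\beta>\zeta$ and the mixing assumption of \cite{bjltz} holds, the particles and weights of the original sampler are enough for (i), outside an event of small probability (Theorem \ref{thm:smc}).
\item[(iv)] In an oracle model, $W(N)$ is optimal, and the supremum norm cannot be weakened to any $L^q$ norm (Theorem \ref{thm:lower}).
\end{itemize}
There is a price. The estimator in (i) is a sum of exponentially many values of $S$. For many statistics the sum collapses and takes polynomial time (Section \ref{sec:comp}). For a black-box statistic it cannot. If $\zeta\le\beta<2\zeta$ and a test $S$ may be evaluated $Q\le e^{cN}$ times, then the optimal solver cost is $N(N/\log 2Q)^{\zeta/\beta-1/2}$ up to logarithms (Theorem \ref{thm:trade}).

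The idea behind (i) is to apply the multilevel method to each draw separately. We replace $\delta_{X_i}$ by a random signed measure that is unbiased for $\eta_\infty$ and has no more variance than $\delta_{X_i}$ on any test function. This property survives products. For (ii) we use the resulting signed measures to sieve an exponentially long list of candidate answers.

The closest earlier work that we know lies outside numerical analysis. An erasure channel that reveals a bit with probability $\theta^2$ is less noisy, in the sense of K\"orner and Marton \cite{km}, than a channel that reports it with bias $\theta$. This order tensorises and can be expressed through $\chi^2$-divergences \cite{sam,pw,mp}. Our Lemma \ref{lem:product} is an analogue of that tensorisation for estimators. Ben-David and Blais \cite[Theorem 8]{bb} combined the channel comparison with a minimax argument to show that cheap noisy queries do not help non-adaptive algorithms to compute Boolean functions. In our language, this corresponds to a single two-valued weight and a two-valued statistic. The statement fails for search problems \cite{glss}. Estimation in a metric space lies between these two cases, and we know no counterpart of (ii). The lower bound in Theorem \ref{thm:trade} adapts the counterexamples of \cite{glss,bb}. We also use the randomised levels of McLeish \cite{mcleish} and Rhee and Glynn \cite{rg}. Summing over all combinations of atoms is the device behind product-form estimators \cite{kcj}.

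Section \ref{sec:setup} sets out the assumptions and algorithms. Section \ref{sec:main} states and proves the transfer theorems, and Section \ref{sec:cost} treats their optimality. Section \ref{sec:IP} discusses the elliptic inverse problem and efficient evaluation. A lemma on the particle system is proved in the Appendix.

\section{Sequential Monte Carlo Methods and Signed Draws}\label{sec:setup}

\subsection{Notations}

The space $E$ is standard Borel and all functions are measurable. We write $\mu(f)=\int f\,d\mu$ and $\osc f=\sup f-\inf f$. For a signed measure, $\|\mu\|$ is the total mass of $|\mu|$. Throughout, $N\ge2$ and $X\sim\eta_\infty^{\otimes N}$. The standing assumptions are these.
\begin{itemize}
\item[(\textbf{A1})] There are known $\Lambda,\beta>0$ such that $\|\log G_l\|_\infty\le a_l:=\Lambda h_l^{\beta/2}$ for all $l\ge0$.
\item[(\textbf{A2})] Independent draws from $\eta_0$ are available at unit cost. One evaluation of $G_l$ costs $h_l^{-\zeta}$, where $\zeta>0$.
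\end{itemize}
The total of these charges is the \emph{solver cost}. The letters $C,c$ denote positive constants that depend only on the constants in the assumptions.

Put $D=\sum_l a_l$ and $B=e^{2D}$. By (A1), $\gamma_\infty=\lim\gamma_l$ exists and $|\log(\gamma_l/\gamma_k)|\le D$. Hence, for $0\le k,l\le\infty$,
\begin{equation}\label{eq:compare}
\eta_l\le B\eta_k,\qquad \Var_{\eta_l}f\le B\Var_{\eta_k}f,\qquad \Big\|\frac{d\eta_l}{d\eta_\infty}-1\Big\|_\infty\le Ca_l .
\end{equation}
Accepting $U\sim\eta_0$ with probability $e^{-D}\prod_{i<l}G_i(U)\in[B^{-1},1]$ produces a draw from $\eta_l$ at expected cost at most $Ch_l^{-\zeta}$.

\begin{defn}
A \emph{signed draw} from a probability measure $\eta$ is a random, finitely supported signed measure $\xi$ with $\xi(1)=1$ such that
\[
\bbE[\xi(f)]=\eta(f),\qquad \bbE[\xi(f)^2]\le\eta(f^2)\qquad\text{whenever }\eta(f^2)<\infty .
\]
\end{defn}
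If $U\sim\eta$, then $\delta_U$ is a signed draw. The image of a signed draw under a measurable map is a signed draw from the image of $\eta$.

\subsection{Algorithm}

We first recall the sampler of \cite{bjltz}. Fix $N_0\ge\dots\ge N_{L-1}\ge1$ and Markov kernels $M_l$, and let $\eta_l^{N_l}$ be the empirical measure of the particles $U_l^1,\dots,U_l^{N_l}$. At level $0$ these are independent draws from $\eta_0$. Given the past, the particles at level $l\ge1$ are independent with law
\begin{equation}\label{eq:mu}
\mu_l(f)=\eta_{l-1}^{N_{l-1}}(G_{l-1}M_lf)\big/\eta_{l-1}^{N_{l-1}}(G_{l-1}).
\end{equation}
All the weights $G_l(U_l^i)$, $l<L$, are computed. The next assumption is used only for Theorem \ref{thm:smc}.
\begin{itemize}
\item[(\textbf{A3})] The kernel $M_l$ leaves $\eta_l$ invariant and costs $\cO(h_l^{-\zeta})$ per use. For some $\rho\in(0,1)$, $M_l(u,\cdot)\ge\rho M_l(v,\cdot)$ for all $l,u,v$.
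\end{itemize}

Our construction takes $m=\lceil2B\rceil$ and intensities $p_l>0$ with
\begin{equation}\label{eq:pcond}
\sum_l p_l<\infty,\qquad \sum_l\frac{a_l^2}{p_l}\le\frac1{8B^3}.
\end{equation}

\noindent\textbf{Algorithm 1.} All random choices below are independent.
\begin{enumerate}
\item An \emph{increment} at level $l$ is made as follows. Draw $U,U'\sim\eta_l$. Draw further points $V_1,V_2,\ldots\sim\eta_l$, tossing for each a coin with success probability $e^{-a_l}G_l(V_i)$, and stop at the index $T$ of the first success. Set
\[
\Delta_l=\tfrac12e^{-a_l}T\,\{G_l(U)-G_l(U')\}\,(\delta_U-\delta_{U'}).
\]
\item Draw $U^1,\dots,U^m\sim\eta_0$ and $J_l\sim\mathrm{Poisson}(p_l)$. The sum $\sum_lJ_l$ is Poisson with finite mean, so it can be drawn first. With increments $\Delta_l^i$ as in step 1, set
\begin{equation}\label{eq:xi}
\xi=\frac1m\sum_{i=1}^m\delta_{U^i}+\sum_{l\ge0}\frac1{p_l}\sum_{i=1}^{J_l}\Delta_l^i .
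\end{equation}
\item Make $N$ copies $\xi_1,\dots,\xi_N$ of $\xi$ and put $\Xi=\xi_1\otimes\dots\otimes\xi_N$. The multilevel version of a statistic $S$ on $E^N$ is the finite sum
\begin{equation}\label{eq:Shat}
\widehat S=\Xi(S)=\sum_{u_1,\dots,u_N}S(u_1,\dots,u_N)\prod_{i=1}^N\xi_i(\{u_i\}).
\end{equation}
\end{enumerate}
Unless stated otherwise, the intensities are
\begin{equation}\label{eq:p}
p_l=\begin{cases}c_0K_Lh_l^{(\beta+\zeta)/2},&l<L,\\ c_0(h_Lh_l)^{\beta/2},&l\ge L,\end{cases}
\qquad K_L=\sum_{l<L}h_l^{(\beta-\zeta)/2},\qquad c_0=\frac{16B^3\Lambda^2}{1-2^{-\beta/2}},
\end{equation}
with $L=\infty$ if $\beta>\zeta$ and $L=\lceil\beta^{-1}\log_2N\rceil$ otherwise. Each of the two ranges of $l$ contributes at most $1/(16B^3)$ to the second sum in \eqref{eq:pcond}, so that condition holds.

\section{Development of the Multilevel Estimators}\label{sec:main}

\subsection{Main Results}

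\begin{theorem}\label{thm:hilbert}
Assume (A1--2). Let $H$ be a separable Hilbert space and let $S:E^N\to H$ satisfy $\bbE\|S(X)\|^2<\infty$. Then
\[
\bbE[\widehat S]=\bbE[S(X)],\qquad \bbE\|\widehat S-\psi\|^2\le\bbE\|S(X)-\psi\|^2\quad\text{for every }\psi\in H .
\]
For each $\kappa>0$, the solver cost is at most $C_\kappa W(N)$ with probability at least $1-\kappa$. If $\beta>\zeta$, its expectation is at most $CN$.
\end{theorem}

The comparison is with $\eta_\infty$ itself, so no discretisation bias remains. The next result needs no linear structure.

\begin{theorem}\label{thm:metric}
Assume (A1--2). Let $(\Psi,d)$ be a separable metric space, let $S:E^N\to\Psi$, and let $\epsilon>0$ be known. Suppose that
\[
\bbP\big(d(S(X),\psi)\le\epsilon\big)\ge2/3
\]
for some unknown $\psi\in\Psi$. For each integer $1\le j\le\log_2N$ there is a procedure which, with probability at least $9/10$, returns $\widehat\psi$ with
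\[
d(\widehat\psi,\psi)\le Cj\epsilon\qquad\text{at solver cost at most}\qquad C\,W\big(jN^{1+1/j}\log_2N\big).
\]
The constant does not depend on $\Psi$, $S$, $N$ or $j$.
\end{theorem}

The choice $j=\lfloor\log_2N\rfloor$ gives statement (ii) of the Introduction. So every polynomial rate of estimation, in every separable metric, is retained up to logarithms.

\begin{theorem}\label{thm:smc}
Assume (A1--3) and $\beta>\zeta$. For $\tau\ge1$, run the MLSMC sampler with
\[
L=\min\{l:h_l^\beta\le1/(\tau N)\},\qquad N_l=\lceil\tau Nh_l^{(\beta+\zeta)/2}\rceil ,
\]
at solver cost $\cO(\tau N)$. From its particles and weights, with auxiliary randomness but no further solves, one can form a signed measure $\Xi'$ on $E^N$ with the following property. It can be coupled with a signed draw $\Xi$ from $\eta_\infty^{\otimes N}$ so that $\bbP(\Xi'\ne\Xi)\le C\tau^{-1/3}$. In particular, for all $S$ and $\psi$ as in Theorem \ref{thm:hilbert},
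\[
\bbE\big[\|\Xi'(S)-\psi\|^2\,1_{\{\Xi'=\Xi\}}\big]\le\bbE\|S(X)-\psi\|^2 .
\]
\end{theorem}

Up to constants, these particle numbers are those recommended in \cite{bjltz} for one expectation with MSE of order $1/(\tau N)$. Only the final averaging is changed.

\subsection{Proof of Theorem \ref{thm:hilbert}}

\begin{lem}\label{lem:draw}
Assume (A1) and \eqref{eq:pcond}. Then $\xi$ in \eqref{eq:xi} is a signed draw from $\eta_\infty$. If the $U^i$ are drawn from $\eta_k$ and only the levels $k\le l<L$ are kept in \eqref{eq:pcond} and \eqref{eq:xi}, then $\xi$ is a signed draw from $\eta_L$.
\end{lem}

\begin{proof}
Increments have total mass zero, so $\xi(1)=1$. Let $\eta_\infty(f^2)<\infty$. The variable $T$ is geometric with parameter $e^{-a_l}\eta_l(G_l)$. Thus $e^{-a_l}T$ has mean $1/\eta_l(G_l)$ and second moment at most $2/\eta_l(G_l)^2\le2e^{2a_l}$. It is independent of $(U,U')$, so
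\[
\bbE[\Delta_l(f)]=\frac{\eta_l(G_lf)-\eta_l(G_l)\eta_l(f)}{\eta_l(G_l)}=\eta_{l+1}(f)-\eta_l(f).
\]
Also $\frac12|G_l(U)-G_l(U')|\le\sinh a_l\le a_le^{a_l}$, and \eqref{eq:compare} gives
\[
\bbE[\Delta_l(f)^2]\le4e^{4a_l}a_l^2\Var_{\eta_l}f\le4B^3a_l^2\Var_{\eta_\infty}f .
\]
The level-$l$ term of $\xi(f)$ is a compound Poisson sum. Its mean is $\bbE[\Delta_l(f)]$ and its variance is $\bbE[\Delta_l(f)^2]/p_l$. The terms are independent, their variances are summable, and $\eta_l(f)\to\eta_\infty(f)$ by \eqref{eq:compare}. So the series converges in $L^2$, its mean telescopes to $\eta_\infty(f)$, and
\[
\Var\xi(f)\le\Big(\frac Bm+4B^3\sum_l\frac{a_l^2}{p_l}\Big)\Var_{\eta_\infty}f\le\Var_{\eta_\infty}f .
\]
The second statement has the same proof, with $\eta_L$ in place of $\eta_\infty$.
\end{proof}

\begin{lem}\label{lem:product}
If $\xi$ and $\xi'$ are independent signed draws from $\eta$ and $\eta'$, then $\xi\otimes\xi'$ is a signed draw from $\eta\otimes\eta'$.
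\end{lem}

\begin{proof}
Let $(\eta\otimes\eta')(S^2)<\infty$ and put $f(v)=\xi(S(\cdot,v))$, so that $(\xi\otimes\xi')(S)=\xi'(f)$. By Tonelli's theorem,
\[
\bbE[\eta'(f^2)]=\int\bbE[\xi(S(\cdot,v))^2]\,\eta'(dv)\le(\eta\otimes\eta')(S^2).
\]
In particular $\eta'(f^2)<\infty$ almost surely. Conditioning on $\xi$ gives $\bbE[\xi'(f)^2]\le\bbE[\eta'(f^2)]$ and $\bbE[\xi'(f)]=\bbE[\eta'(f)]$. By Fubini's theorem the last quantity equals $(\eta\otimes\eta')(S)$.
\end{proof}

By the two lemmas, $\Xi$ is a signed draw from $\eta_\infty^{\otimes N}$. Since $\Xi(1)=1$, we have $\widehat S-\psi=\Xi(S-\psi)$. Applying the definition to each coordinate of $S-\psi$ in an orthonormal basis, and summing, proves the claims on the mean and the MSE.

We turn to the cost. As $\bbE T\le B$, an increment at level $l$ has expected cost at most $Ch_l^{-\zeta}$. The coarse draws and the levels below $L$ therefore have total expected cost at most
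\[
mN+CN\sum_{l<L}p_lh_l^{-\zeta}\le CNK_L^2\le CW(N).
\]
This settles the case $\beta>\zeta$. Otherwise $c\le Nh_L^\beta\le1$, and the expected number of increments at level $L+i$ is $Np_{L+i}\le c_02^{-i\beta/2}$. Choose $t=t(\kappa)$ so that, with probability at least $1-\kappa/2$, no level $l\ge L+t$ is used. The levels $L\le l<L+t$ have expected cost at most $C_\kappa h_L^{-\zeta}\le C_\kappa W(N)$. Markov's inequality completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:metric}}

Write $\ball(z,r)$ for a closed ball in $\Psi$. If $\widehat P$ is a signed draw from a law $P$ on $\Psi$, then Markov's inequality applied to $\widehat P(A)^2$ and $\widehat P(A^c)^2$ gives
\begin{equation}\label{eq:test}
\bbP\big(\widehat P(A)\ge\tfrac12\big)\le4P(A),\qquad \bbP\big(\widehat P(A)<\tfrac12\big)\le4P(A^c).
\end{equation}
So any one candidate for $\psi$ can be tested. The difficulty is that there will be exponentially many candidates, and a union bound would cost an extra factor of about $N$. The next lemma roughly takes the $k$th root of the number of candidates, at an additive loss in accuracy.

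\begin{lem}\label{lem:sieve}
Suppose that $P(\ball(\psi,\sigma))\ge1-q$, where $0<q\le1/e$. Let $\cZ\subset\Psi$ have at most $n$ points, one of them within distance $r$ of $\psi$. Given $\cZ,n,r,\sigma,q$ and $k$ independent signed draws from $P$, one can form a random set $\cY\subset\cZ$ with
\[
|\cY|\le5k(n/q)^{1/k}\log(1/q)
\]
which meets $\ball(\psi,r+2\sigma)$ with probability at least $1-5kq$.
\end{lem}

\begin{proof}
Call the draws $\widehat P_1,\dots,\widehat P_k$. Put $\theta=\frac14(q/n)^{1/k}$ and $\cZ_1=\cZ$. For $i=1,\dots,k$ do the following.
\begin{itemize}
\item[(a)] If $\cZ_i\neq\emptyset$, add to $\cY$ a total of $\lceil\theta^{-1}\log(1/q)\rceil$ independent uniform picks from $\cZ_i$.
\item[(b)] Call $s\in\Psi$ \emph{light} if $|\cZ_i\cap\ball(s,r+\sigma)|\le\theta|\cZ_i|$. For $z\in\cZ_i$, let $A_z$ be the set of light points in $\ball(z,r+\sigma)$. Set
\[
\cZ_{i+1}=\{z\in\cZ_i:\widehat P_i(A_z)\ge\tfrac12\}.
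\]
\end{itemize}
The bound on $|\cY|$ is immediate. Each point of $\Psi$ lies in at most $\theta|\cZ_i|$ of the sets $A_z$. Hence by \eqref{eq:test},
\[
\bbE\big[|\cZ_{i+1}|\,\big|\,\cZ_i\big]\le4\sum_{z\in\cZ_i}P(A_z)\le4\theta|\cZ_i| ,
\]
and $\bbP(\cZ_{k+1}\ne\emptyset)\le(4\theta)^kn=q$.

Fix $z^*\in\cZ\cap\ball(\psi,r)$. Call step $i$ \emph{crowded} if $|\cZ_i\cap\ball(\psi,r+2\sigma)|>\theta|\cZ_i|$. At a crowded step, the picks in (a) all miss this ball with conditional probability at most $q$. At any other step, every $s\in\ball(\psi,\sigma)$ is light, because $\ball(s,r+\sigma)\subset\ball(\psi,r+2\sigma)$. If $z^*\in\cZ_i$ at such a step, then $A_{z^*}\supset\ball(\psi,\sigma)$, so by \eqref{eq:test} $z^*$ is removed with conditional probability at most $4q$.

Therefore, outside an event of probability $4kq+q\le5kq$, three things hold. The point $z^*$ is removed at some step, that step is crowded, and one of its picks lies in $\ball(\psi,r+2\sigma)$.
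\end{proof}

To prove the theorem, set
\[
\sigma=3\epsilon,\qquad k=4\lceil N^{1/j}\rceil,\qquad q=c_1N^{-6},\qquad t=\lceil18\log(1/q)\rceil ,
\]
where $c_1\le1/e$ will be chosen small. Note that $4\le k\le4N$.

\emph{Raising the confidence.} We use the median device of \cite{ny}. Define $S^+$ on $E^{Nt}$ by evaluating $S$ on $t$ disjoint blocks and returning the first value that has more than $t/2$ of the values within distance $2\epsilon$. If there is none, return the first value. By Hoeffding's inequality, with probability at least $1-e^{-t/18}$, more than half of the values lie in $\ball(\psi,\epsilon)$. In that case $S^+\in\ball(\psi,\sigma)$. So the law $P$ of $S^+$ under $\eta_\infty^{\otimes Nt}$ satisfies $P(\ball(\psi,\sigma))\ge1-q$. By Lemma \ref{lem:product}, any $Nt$ independent signed draws from $\eta_\infty$ yield one signed draw from $P$.

\emph{The first list.} Run Algorithm 1 with sample size $Nt$, and let $\cZ^{(0)}$ be the support of the resulting signed draw from $P$. By \eqref{eq:test}, it meets $\ball(\psi,\sigma)$ with probability at least $1-4q$. The $\xi_i$ are independent, and each has at most $m+2\sum_lp_l$ atoms on average. Thus, with probability at least $1-q$,
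\[
|\cZ^{(0)}|\le n_0:=q^{-1}\Big(m+2\sum_lp_l\Big)^{Nt}.
\]
By \eqref{eq:p}, $\sum_lp_l$ is at most polynomial in $Nt$, so $\log n_0\le CNt\log(Nt)$.

\emph{Sieving.} Let $R=\lceil\log_k\log n_0\rceil$. Apply Lemma \ref{lem:sieve} $R$ times with fresh signed draws, passing from $\cZ^{(i)}$ to $\cZ^{(i+1)}$ with the parameters $r_i$ and $n_i$, where
\[
r_i=(2i+1)\sigma,\qquad n_{i+1}=5k(n_i/q)^{1/k}\log(1/q).
\]
Then $\log n_{i+1}=k^{-1}\log n_i+b$ with $b=k^{-1}\log(1/q)+\log(5k\log(1/q))$. Hence $\log n_R\le1+2b$, and since $k\ge4$,
\[
n_R\le25e\,k^2q^{-1/2}\log^2(1/q).
\]
Outside an event of probability $5q+5Rkq$, the list $\cZ^{(R)}$ has at most $n_R$ points and meets $\ball(\psi,r_R)$.

\emph{Selection.} With one more signed draw $\widehat P$, return any $z\in\cZ^{(R)}$ such that $\widehat P(\ball(z,r_R+\sigma))\ge\frac12$. By \eqref{eq:test}, a point within $r_R$ of $\psi$ fails this test with probability at most $4q$. A point farther than $r_R+2\sigma$ from $\psi$ passes it with probability at most $4q$. So the output exists and lies within $(2R+3)\sigma$ of $\psi$, except with probability at most
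\[
5q+5Rkq+4qn_R\le Cq^{1/6}\log^2(1/q).
\]
Here we used $k\le4N\le4q^{-1/6}$ and $R\le C\log(Nt)\le C\log(1/q)$. Fix $c_1$ so that this bound is below $1/20$.

Now $t\le C\log N$ and $\log k\ge j^{-1}\log N$, so $R\le Cj$. This gives the error bound. All signed draws after the first list can be taken from one run of Algorithm 1, with sample size $(Rk+1)Nt\le CjN^{1+1/j}\log N$. Applying the cost bound of Theorem \ref{thm:hilbert} to both runs, with $\kappa=1/40$, completes the proof. \qed

\begin{rem}
On the real line no logarithm is lost and no moments are needed. Suppose $\bbP(|S(X)-\psi|>\epsilon)\le q$, and let $\widehat P$ be the image of $\Xi$ under $S$. Cut the line into half-open cells of length $2\epsilon$ and return the midpoint of a cell of largest $\widehat P$-mass. At most two cells meet $[\psi-\epsilon,\psi+\epsilon]$, and one of them has mass at least $1/4$ except with probability $4q$. The squared masses of the other cells have expected sum at most $q$. Thus the error exceeds $2\epsilon$ with probability at most $20q$. We do not know whether the logarithms are necessary in a general metric space.
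\end{rem}

\subsection{Proof of Theorem \ref{thm:smc}}

Fix exponents $(\beta+\zeta)/2<s<s'<\beta$. Take $p_l=c_2h_l^{s'}$ for $l<L$ and $p_l=c_2(h_Lh_l)^{\beta/2}$ for $l\ge L$. For a large constant $c_2$, condition \eqref{eq:pcond} holds. With these intensities and exact draws from each $\eta_l$, Algorithm 1 returns a signed draw $\Xi$ from $\eta_\infty^{\otimes N}$.

Put $n_l=\lfloor\tau^{1/3}Nh_l^s\rfloor\le N_l$. To define $\Xi'$, run the same algorithm, but serve its successive requests for draws from $\eta_l$ with the particles $U_l^1,\dots,U_l^{n_l}$. Their weights are already known. If a supply runs out, or a level $l\ge L$ is requested, abort and return an arbitrary point mass.

Suppose first that the supplies consist of independent exact draws. The expected number of requests at a level $l<L$ is at most $CNh_l^{s'}$. By Markov's inequality, the probability of aborting is at most
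\[
C\tau^{-1/3}\sum_{l<L}h_l^{s'-s}+N\sum_{l\ge L}p_l\le C\tau^{-1/3}+C\tau^{-1}.
\]
By Lemma \ref{lem:chaos}, the relative entropy of the actual supplies with respect to the exact ones is at most
\[
C\sum_{l=1}^{L-1}\frac{n_l}{N_{l-1}}\le C\tau^{-2/3}\sum_{l\ge1}h_l^{s-(\beta+\zeta)/2}\le C\tau^{-2/3}.
\]
By Pinsker's inequality, the two sets of supplies can be coupled to agree except with probability $C\tau^{-1/3}$. Using the same auxiliary randomness for both gives $\bbP(\Xi'\ne\Xi)\le C\tau^{-1/3}$. The MSE bound follows as in Theorem \ref{thm:hilbert}. \qed

\section{Cost Analysis}\label{sec:cost}

In this section $E=[0,1)$ and $\gamma_0\equiv1$. An algorithm knows $\Lambda,\beta,\zeta$ and may be randomised and adaptive. It learns about the weights by evaluating them at the prices in (A2). It has \emph{budget} $w$ if it never spends more than $w$. The lower bounds concern the worst case over hierarchies, not a particular PDE.

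\subsection{Optimality of the Cost and of the Norm}

\begin{theorem}\label{thm:lower}
\begin{itemize}
\item[(i)] Suppose that, for every hierarchy satisfying (A1), an algorithm estimates $\eta_\infty([0,\frac12))$ to within $N^{-1/2}$ with probability at least $2/3$. If $N$ is large, its budget is at least $cW(N)$.
\item[(ii)] Let $1\le q<\infty$. For infinitely many $N$ there is a finite family of hierarchies with
\[
\|\log(\gamma_l/\gamma_0)\|_\infty\le\Lambda,\qquad \|\log G_l\|_{L^q(\eta_0)}\le a_l\qquad\text{for all }l,
\]
and with the following property. One statistic of $N$ exact draws identifies each member with probability at least $0.99$. Any algorithm that does so with probability at least $2/3$ has budget at least $c_q(N/\log N)^{1+2\zeta/(q\beta)}$.
\end{itemize}
\end{theorem}

Part (i) is a standard two-point argument. It shows that, in order of solver cost, no statistic is harder than an average. Encoding the members in (ii) by orthonormal vectors shows that Theorem \ref{thm:hilbert}, for $\beta>\zeta$, is false under $L^q$ convergence.

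\begin{proof}
(i) Fix $L\ge1$ and cut $[0,\frac12)$ into $n$ equal cells. For $l<L$, let $G_l=\exp(a_lx_{l,i})$ on cell $i$. Let all other values of the weights be $1$. Under $\bbP_\theta$, the $x_{l,i}$ are independent signs with means $\theta_l\in[0,1]$. The odds of $[0,\frac12)$ under $\eta_\infty$ are then an average of $n$ independent bounded variables with mean
\[
\pi(\theta)=\prod_{l<L}(\cosh a_l+\theta_l\sinh a_l)\in[1,e^D].
\]
Take $n$ so large that, for all $\theta$, the target is within $N^{-1/2}$ of $v(\theta)=\pi(\theta)/(1+\pi(\theta))$ with probability at least $0.99$.

Let $\nu_l$ be the expected number of evaluations of $G_l$ under $\bbP_0$, and set
\[
\Sigma=\sum_{l<L}\frac{a_l^2}{\nu_l+1},\qquad\theta_l=\frac{a_l}{10(\nu_l+1)\sqrt\Sigma}.
\]
Then $\sum_l(\nu_l+1)\theta_l^2=0.01$. Each evaluation reveals at most one new sign. By the chain rule, the relative entropy of the transcript under $\bbP_0$ with respect to $\bbP_\theta$ is at most $-\frac12\sum_l\nu_l\log(1-\theta_l^2)\le0.01$. So the total variation distance is below $0.08$.

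Under $\bbP_0$, the output is thus within $2N^{-1/2}$ of $v(0)$ with probability above $\frac12$, and likewise within $2N^{-1/2}$ of $v(\theta)$. Hence
\[
4N^{-1/2}\ge v(\theta)-v(0)\ge c\sum_l\theta_la_l=c\sqrt\Sigma/10 ,
\]
so $\Sigma\le C/N$. By the Cauchy--Schwarz inequality,
\[
\Lambda^2K_L^2\le\Sigma\sum_{l<L}(\nu_l+1)h_l^{-\zeta}\le\frac CN\big(w+h_L^{-\zeta}\big).
\]
Choose $L$ maximal with $Nh_L^\beta\ge C_1$. Since $K_L^2\ge ch_L^{\beta-\zeta}$, the last term is absorbed when the constant $C_1$ is large. We obtain $w\ge cNK_L^2\ge cW(N)$.

(ii) Fix a large $l$ and cut $E$ into $n=\lceil h_l^{-q\beta/2}\rceil$ equal cells. In member $i$ of the family, $G_l=e^\Lambda$ on cell $i$, and all other values of the weights are $1$. The two norm bounds hold. By Chernoff's bound, the most visited cell among $N=\lceil Cn\log n\rceil$ exact draws is cell $i$ with probability at least $0.99$. If $i$ is uniform, an algorithm that evaluates $G_l$ at most $\nu$ times identifies it with probability at most $(\nu+1)/n$. So $w\ge\frac13nh_l^{-\zeta}\ge c_qn^{1+2\zeta/(q\beta)}$.
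\end{proof}

\subsection{Solves Against Evaluations of the Statistic}

Consider the following \emph{testing task}. We are given a hierarchy satisfying (A1) and a black box $S:E^N\to\{-1,0,1\}$. It is promised that $\bbP(S(X)=b)\ge0.99$ for some $b\in\{-1,1\}$. We must find $b$ with probability at least $2/3$, using at most $Q$ evaluations of $S$.

\begin{theorem}\label{thm:trade}
Let $N$ be large and $1\le Q\le e^{cN}$, and put
\[
W(N,Q)=N\Big(\frac N{\log2Q}\Big)^{\zeta/\beta-1/2}.
\]
\begin{itemize}
\item[(i)] Every algorithm for the testing task has budget at least $cW(N,Q)$. In particular, producing $N$ points whose joint law is within $1/4$ of $\eta_\infty^{\otimes N}$ in total variation, for every hierarchy satisfying (A1), requires budget at least $cN^{1/2+\zeta/\beta}$.
\item[(ii)] If $\zeta\le\beta<2\zeta$, the testing task can be solved with budget $CW(N,Q)\log^2N$.
\end{itemize}
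\end{theorem}

Thus, for $\zeta<\beta<2\zeta$, any black-box method with solver cost $\cO(N)$ needs exponentially many evaluations of $S$, as \eqref{eq:Shat} does.

\begin{proof}
(i) Let $l$ be maximal such that $\theta=\tanh a_l$ satisfies $N\theta^2\ge32\log(200Q)$. It exists when the constant in the range of $Q$ is small, and then $h_l^\beta$ and $\theta^2$ are both of order $N^{-1}\log2Q$. Cut $E$ into $n$ equal cells, and let the function $x$ take an independent uniform sign on each. Put $G_l=e^{a_lx}$, and let all other weights be $1$. For an independent uniform sign $b$, define
\[
S(u_1,\dots,u_N)=b\cdot1\Big\{\text{the $u_i$ lie in distinct cells and }\sum_ix(u_i)\ge N\theta/2\Big\}.
\]
As $n\to\infty$, $\eta_\infty(x)\to\theta$ in probability, and the chance that two of $N$ draws share a cell tends to zero. If $\eta_\infty(x)\ge3\theta/4$, Hoeffding's inequality gives $\bbP(\sum_ix(X_i)<N\theta/2)\le e^{-N\theta^2/32}\le1/200$. So for large $n$ the promise holds with probability at least $0.99$, and a correct algorithm finds $b$ with overall probability at least $0.66$.

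Suppose that $w\le\frac14N\theta h_l^{-\zeta}$, so that at most $N\theta/4$ signs are ever read. Run the algorithm with $S$ replaced by the zero function. In this run the output is independent of $b$, and at every moment the unread signs are independent and uniform given the past. The true $S$ is nonzero at a submitted tuple only if its cells are distinct and its unread signs sum to at least $N\theta/4$. This has probability at most $e^{-N\theta^2/32}\le1/(200Q)$. Hence the true run agrees with the modified run with probability at least $0.995$, and it finds $b$ with probability at most $0.505$. This contradiction gives $w>\frac14N\theta h_l^{-\zeta}\ge cW(N,Q)$.

A sampler as in the statement solves the task with $Q=1$, which gives the second claim.

(ii) We first recall Devroye's series method \cite{devroye} for drawing from $\eta_k$. Draw $U\sim\eta_0$ and a standard exponential variable $Y$, and accept if $Y-D+\sum_{l<k}\log G_l(U)\ge0$. The value $G_l(U)$ is needed only if
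\[
\Big|Y-D+\sum_{i<l}\log G_i(U)\Big|\le\sum_{i\ge l}a_i ,
\]
which has probability at most $Ca_l$. The acceptance probability is at least $1/B$. As $\beta<2\zeta$, a draw has expected cost at most $Ch_k^{\beta/2-\zeta}$.

Let $L$ be minimal with $h_L^\beta\le c_3/N$. By \eqref{eq:compare} and Pinsker's inequality, $\eta_L^{\otimes N}$ is within $0.01$ of $\eta_\infty^{\otimes N}$ in total variation if $c_3$ is small. Let $k$ be minimal with $C_2NL^2h_k^\beta\le\log2Q$, where $C_2$ is a large constant. If $k\ge L$, draw $N$ points from $\eta_L$ and evaluate $S$ once.

If $k<L$, then $\log2Q\ge C_2c_3L^2$, so $Q$ is large. Use the second part of Lemma \ref{lem:draw}, with $p_l=8B^3La_l^2$ for $k\le l<L$, to form a signed draw $\Xi=\bigotimes_i\xi_i$ from $\eta_L^{\otimes N}$. Then $\bbE[(\Xi(S)-b)^2]\le0.08$, so $|\Xi(S)-b|<3/4$ with probability at least $0.85$. We have
\[
1\le\|\xi\|\le\prod_{l,i}\big(1+\|\Delta_l^i\|/p_l\big),\qquad\bbE\|\Delta_l\|\le Ca_l .
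\]
By Jensen's inequality,
\[
\bbE\log\|\Xi\|\le N\sum_{l=k}^{L-1}p_l\log(1+Ca_l/p_l)\le CNL^2h_k^\beta .
\]
For $C_2$ large, Markov's inequality gives $\|\Xi\|\le(2Q)^{1/4}$ with probability at least $0.99$. Estimate $\Xi(S)$ by importance sampling with $Q$ tuples from the product measure $|\Xi|/\|\Xi\|$. The conditional variance is then at most $\|\Xi\|^2/Q\le\sqrt{2/Q}$. So the sign of the estimate equals $b$ with probability at least $0.8$.

In both cases the expected solver cost is at most
\[
CNh_k^{\beta/2-\zeta}+CNL\sum_{l<L}h_l^{\beta-\zeta}\le CW(N,Q)\log^2N ,
\]
by the choice of $k$ and because $0<\zeta/\beta-1/2\le1/2$. Stopping at ten times this bound lowers the success probability by at most $0.1$.
\end{proof}

\section{Bayesian Inverse Problem}\label{sec:IP}

\subsection{Verification of Assumptions}

In the model of \cite[Section 4]{bjltz}, the parameter $u$ has a uniform prior on $[-1,1]^K$. It enters affinely into the coefficient of a uniformly elliptic equation $-\nabla\cdot(\widehat u\nabla p)=f$ in $d$ space dimensions. Finitely many linear functionals of $p$ are observed with Gaussian noise, and $\gamma_l$ is the likelihood computed with piecewise linear finite elements.

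Proposition 4.1 of \cite{bjltz} states that $\|\log G_{l-1}\|_\infty\le Ch_l$. Given an upper bound on its constant, this is (A1) with $\beta=2$. Rejection from the prior gives draws from $\eta_0$ at bounded expected cost, which is all that our upper bounds use. A solver of linear complexity gives $\zeta=d$. The minorisation in (A3) is proved for a Gibbs sampler in \cite[Proposition 4.3]{bjltz}.

Theorem \ref{thm:hilbert} therefore has solver cost of order $N$, $N\log^2N$ and $N^{3/2}$ for $d=1,2,3$. The worst-case lower bounds for generating the draws with the same exponents are $N$, $N^{3/2}$ and $N^2$. When a duality argument improves the rate to $\beta=4$, the cost for $d=3$ is $N$, against $N^{5/4}$.

Two restrictions should be kept in mind. The constants depend on $B$, so they are not uniform as the observation noise vanishes. Also, $S$ acts on the parameter, and any PDE solves needed to evaluate $S$ itself are not counted.

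\subsection{Statistics Computable in Polynomial Time}\label{sec:comp}

Let $n$ be the total number of atoms of $\xi_1,\dots,\xi_N$, which is at most the solver cost. The product form of $\Xi$ often makes \eqref{eq:Shat} cheap.

A $U$-statistic of order $r$ needs $\cO(n^r)$ kernel evaluations, because unused coordinates integrate to one. If $S$ is computed in one pass by an automaton with $s$ states, then propagating a signed measure on the states gives $\widehat S$ in $\cO(ns)$ operations. For the count $\nu_A=\#\{i:u_i\in A\}$,
\[
\sum_r\Xi(\nu_A=r)\,z^r=\prod_{i=1}^N\big\{1+(z-1)\xi_i(A)\big\},
\]
and only the factors with an atom in $A$ differ from one. Taking $A=\{g\le y\}$ for the at most $n$ relevant values of $y$ gives any order statistic of a function $g$ in $\cO(nN^2)$ operations. For a partition into $s$ cells, any statistic $\sum_{i\le s}\phi_i(\nu_{A_i})$ takes $\cO(n^2+s)$ operations.

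As an example, consider the posterior entropy of a feature $g:E\to\{1,\dots,s\}$. The minimax estimator of \cite{jvhw} is a sum over cells of functions of the counts in two samples of Poisson size. For mean sample size $N\gtrsim s/\log s$, its MSE is
\[
\cO\Big(\frac{s^2}{(N\log N)^2}+\frac{\log^2s}{N}\Big).
\]
Let $\beta>\zeta$ and apply Theorem \ref{thm:hilbert} conditionally on the two sample sizes. This gives the same MSE in polynomial time, at expected solver cost $\cO(N)$. So the entropy under the undiscretised posterior is obtained to any fixed accuracy at solver cost $\cO(s/\log s)$, which is sublinear in the number of values of the feature.

\appendix

\section{Technical Results}

The following is an entropic propagation of chaos estimate in the spirit of \cite[Chapter 8]{delmoral}. We prove it here because the particle numbers vary with the level.

\begin{lem}\label{lem:chaos}
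Assume (A1) and (A3), and let $0\le n_l\le N_l$. The joint law of $(U_l^i:l<L,\ i\le n_l)$ has relative entropy at most $C\sum_{l=1}^{L-1}n_l/N_{l-1}$ with respect to $\bigotimes_{l<L}\eta_l^{\otimes n_l}$.
\end{lem}

\begin{proof}
Let $e_l$ be the supremum of $\bbE[(\eta_l^{N_l}-\eta_l)(f)^2]^{1/2}$ over all $f$ with $\osc f\le1$. Suppose that $\phi$ is bounded and $\eta_l(\phi)=0$. Then $\eta_{l-1}(G_{l-1}\phi)=0$. Since $\inf\phi\le0\le\sup\phi$, we also have $\osc(G_{l-1}\phi)\le e^{a_{l-1}}\osc\phi$. Hence
\begin{equation}\label{eq:ratio}
\bbE\bigg[\Big(\frac{\eta_{l-1}^{N_{l-1}}(G_{l-1}\phi)}{\eta_{l-1}^{N_{l-1}}(G_{l-1})}\Big)^2\bigg]^{1/2}\le e^{2a_{l-1}}e_{l-1}\osc\phi .
\end{equation}
Take $\phi=M_lf-\eta_l(f)$, for which $\osc\phi\le(1-\rho)\osc f$ by (A3). Adding the conditional sampling error in \eqref{eq:mu} gives
\[
e_l\le N_l^{-1/2}+(1-\rho)e^{2a_{l-1}}e_{l-1},\qquad e_0\le N_0^{-1/2}.
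\]
As the $N_l$ are non-increasing, $e_l\le B\rho^{-1}N_l^{-1/2}$.

Integrating the inequality in (A3) over $u\sim\eta_l$ shows that $M_l(v,\cdot)\le\rho^{-1}\eta_l$ for all $v$. So $M_l$ has a jointly measurable density $\varphi_l(u,v)\in[0,\rho^{-1}]$ with respect to $\eta_l(dv)$. By invariance, $\eta_l(\varphi_l(\cdot,v))=1$ for almost every $v$. With $\phi=\varphi_l(\cdot,v)-1$, the ratio in \eqref{eq:ratio} equals $(d\mu_l/d\eta_l)(v)-1$. Integrating over $v$,
\[
\bbE\KL(\mu_l\,\|\,\eta_l)\le\bbE\,\eta_l\Big(\Big\{\frac{d\mu_l}{d\eta_l}-1\Big\}^2\Big)\le\frac C{N_{l-1}}.
\]
Given all earlier particles, the selected particles at level $l$ have law $\mu_l^{\otimes n_l}$. By convexity, conditioning only on the earlier selected particles does not increase the expected relative entropy. Level $0$ contributes nothing. The chain rule therefore bounds the total by $\sum_{l\ge1}n_l\,\bbE\KL(\mu_l\|\eta_l)$, which proves the lemma.
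\end{proof}

\end{document}
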